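\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\V}{\operatorname{V}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\Star}{\operatorname{Star}}
\newcommand{\kCtrId}[1]{#1\text{-}\mathsf{Ctr}\mathrm{Id}}

\title{A Short Proof of the Characterization of\\
Contrastive Identification in the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

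\begin{document}
\maketitle

\begin{abstract}
In contrastive identification in the limit, a learner must name an unknown set
from a stream of unordered pairs, each with one point inside the set and one
outside. \citet{lhjg26} determined which classes can be identified when up to
$k$ pairs are corrupt, and when an unknown finite number are. We give a
self-contained proof of their full theorem in under two pages.
(1)~Sufficiency follows from a one-line identity for nested sets, with one
learning rule and one argument for known and unknown budgets.
(2)~Necessity follows from the fact that the first $k$ pairs of a stream may be
arbitrary, together with a locking argument and a recursion of $2k+1$ steps.
The proof needs no cell calculus, no defects and no compactness. It also yields
a version of the theorem for computable learners.

\medskip\noindent\textbf{Keywords:} identification in the limit, contrastive
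presentations, tell-tale sets, locking sequences, adversarial corruption
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner identifies a set in the limit if its guesses, made while it reads an
infinite stream of data, settle on that set \citep{gold67}. For streams of
positive examples, \citet{angluin80} showed that success depends on finite
\emph{tell-tale} sets, and her theorem has a short proof. \citet{lhjg26} found
the corresponding theorem for corrupted streams of unordered pairs. Their proof
passes through seven auxiliary results and a compactness argument, and it
analyses two different learners. This paper shows that their theorem can be
proved with little more work than Angluin's.

\paragraph{The model.}
The target is a set $h\subseteq\X$. An honest observation is a pair with exactly
one point in $h$, and the learner is not told which point this is. The stream
must show every point of $h$. At budget $k\in\Nat$, up to $k$ of its entries may
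be arbitrary pairs. At budget $\Fin$, any finite number may be.

\paragraph{Two examples.}
Take $k=1$, sets $\varnothing\ne f\subsetneq g$, and a point $d\notin g$.
\begin{itemize}
\item \emph{Two points are free.} Suppose that $g\setminus f=\{x,y\}$. Show the
pair $\{x,y\}$ once, and then list the pairs $\{z,d\}$ with $z\in f$. Only the
first entry is corrupt, for either target, so no learner can separate $f$
from $g$.
\item \emph{Three are not.} A pair with one point in $g\setminus f$ is corrupt
for $f$ or for $g$, and a pair with two such points is corrupt for both. So a
stream that shows three such points exceeds one of the two budgets.
\end{itemize}

\subsection{Main results}

\paragraph{(1) A short proof at every budget.}
We prove the main theorem of \citet[Theorem~5.2]{lhjg26}, restated here as
Theorem~\ref{thm:main}, in both directions and for all $k\in\Nat\cup\{\Fin\}$.
For finite $k$, it gives two conditions for identifiability. Incomparable
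members must have union $\X$ and more than $2k$ common points. Each member $g$
must have a finite subset of which every member strictly below $g$ misses more
than $2k$ points. Our proof invokes no outside result.
Table~\ref{tab:compare} compares it with the original one.

\paragraph{(2) Computable learners.}
The original proof obtains the tell-tale sets by contradiction. Ours constructs
them from the learner, and so it also characterizes the indexed families that
have a computable identifier (Proposition~\ref{prop:effective}).

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}l
  >{\raggedright\arraybackslash}X
  >{\raggedright\arraybackslash}p{0.27\linewidth}@{}}
\toprule
part & \citet{lhjg26} & this paper\\
\midrule
preparation & antipodal coverage, trichotomy and defect formula
(4.2, 4.4, 4.6) & Lemmas~\ref{lem:nested} and~\ref{lem:prefix}\\[3pt]
incomparable members & two-hypothesis theorem (5.1), with the defect split
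between the hypotheses & free prefix\\[3pt]
tell-tale sets & compactness by nested infinite subsequences, a split prefix,
and a diagonal lemma (B.1); a second adversary for $\Fin$ & one locking
argument and a finite recursion\\[3pt]
sufficiency, $k\in\Nat$ & charging lemma (4.8) and a separate count for
supersets & Lemma~\ref{lem:nested}\\[3pt]
sufficiency, $k=\Fin$ & a second learner, a second charging lemma (4.9), and
an analysis of lagging rivals & nothing further\\
\bottomrule
\end{tabularx}
\caption{The ingredients of the two proofs. Numbers in the middle column refer
to the extended version of \citet{lhjg26}.}
\label{tab:compare}
\end{table}

\subsection{The idea: nested sets and free prefixes}

Each example above generalizes, and each gives one direction.
\begin{itemize}
\item \emph{The learner's side.} For $f\subseteq g$, the number of observed
points of $g\setminus f$ is at most the number of violations of $f$ plus that
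of $g$. This also handles two sets $g,h$ with union $\X$, because then
$\X\setminus h\subseteq g$, and $h$ has the same violations as its complement.
An unknown budget is simply guessed along with the hypothesis.
\item \emph{The adversary's side.} Any set $L$ of at most $2k$ points fits into
$k$ pairs, and a prefix of length $k$ is within the budget of \emph{every}
hypothesis. So there is no need to decide which hypothesis pays for which
point. After such a prefix the classical locking argument applies. We apply it
to every $L$, and thereby avoid finding one special $L$ by compactness.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:prelim}
sets up notation. Sections~\ref{sec:tools} and~\ref{sec:id} contain the whole
proof. Section~\ref{sec:conclusion} concludes. The appendix concerns only
computable learners.

\section{Related Work}
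\label{sec:related}

\paragraph{Contrastive identification.}
The model and Theorem~\ref{thm:main} are due to \citet{lhjg26}, and theirs is
the only earlier proof of the full theorem that we know. We keep four of their
devices: streams of pairs that are valid for two hypotheses at once, pairs with
one fixed negative endpoint, the plan of covering a small exceptional set
first, and the eligibility test of their learner for known budgets. They also
point out the symmetry between a set and its complement.
Lemma~\ref{lem:nested} is a common form of their charging bound and their
count for supersets. The simplification comes from the identity that proves
this lemma, from applying it to complements and to guessed budgets, from the
free prefix, and from the recursion that replaces compactness.

\paragraph{Identification in the limit.}
Returning the first candidate that passes a test goes back to \citet{gold67},
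and the tell-tale test to \citet{angluin80}. Locking sequences are due to
\citet{bb75}; we repeat their argument in the form that we need. Deriving
tell-tales from locking sequences is standard, and \citet{crs26} give a recent
instance. \citet{cpt25} use tell-tales in several layers for list
identification. Their layers follow chains of languages, whereas ours follow
sets of missed points. Our recursion is an instance of the bounded search tree
method, familiar from hitting set problems \citep{df99}.

\paragraph{Learning from inaccurate data.}
\citet{fj89} study identification from inaccurate data. \citet{stephan97}
considers noise in which correct data recur infinitely often and incorrect data
do not, and \citet{cjs01} give subset and tell-tale characterizations for that
model. The observations in these works are single examples, not unoriented
pairs.

\section{Preliminaries}
\label{sec:prelim}

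\paragraph{Setting.}
Let $\Nat=\{0,1,2,\dots\}$ and let $\X$ be countably infinite. We identify a
hypothesis with its support, so it is a subset $h$ of $\X$. It is
\emph{proper nontrivial} when $\varnothing\ne h\ne\X$. A \emph{class} is a
nonempty set of hypotheses. An \emph{enumeration} of a nonempty countable set is
an infinite sequence with that set as its range; repetitions are allowed.

A \emph{pair} is a two-element subset $p$ of $\X$. A set $h$ \emph{accepts} $p$
if $|p\cap h|=1$, and \emph{rejects} $p$ otherwise. For a finite or infinite
sequence $P$ of pairs, let $\V(P)$ be the union of its pairs, and let
$\viol_h(P)\in\Nat\cup\{\infty\}$ be the number of positions at which $h$
rejects the pair. We say that $P$ \emph{covers} $A$ if $A\subseteq\V(P)$.
Juxtaposition denotes concatenation.

For a budget $k$, the allowed violation counts and the threshold are
\[
  B_k:=\{0,\dots,k\},\quad \theta_k:=2k+1\quad(k\in\Nat),
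  \qquad\qquad B_\Fin:=\Nat,\quad \theta_\Fin:=\infty .
\]

\begin{definition}[Contrastive identification \citep{lhjg26}]
Let $k\in\Nat\cup\{\Fin\}$. A \emph{$k$-presentation} of $h$ is an infinite
sequence $P$ of pairs that covers $h$ and has $\viol_h(P)\in B_k$. An
\emph{identifier} is any map from finite sequences of pairs to $\Hyp$. We write
$\Hyp\in\kCtrId{k}$ if some identifier, for every $h\in\Hyp$ and every
$k$-presentation $P$ of $h$, outputs $h$ on all sufficiently long prefixes
of $P$.
\end{definition}

\section{Nested Sets and Free Prefixes}
\label{sec:tools}

The first lemma serves the learner, and the second serves the adversary.

\begin{lemma}[Nested sets]
\label{lem:nested}
If $f\subseteq g\subseteq\X$, then every sequence $P$ of pairs satisfies
\[
   |\V(P)\cap(g\setminus f)|\ \le\ \viol_f(P)+\viol_g(P).
\]
\end{lemma}

\begin{proof}
Every pair $p$ satisfies
\[
   |p\cap(g\setminus f)|=\big(1-|p\cap f|\big)+\big(|p\cap g|-1\big).
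\]
Each bracket is at most $1$, and it is $0$ if its set accepts $p$. Sum over the
positions of $P$.
\end{proof}

\begin{lemma}[Free prefix]
\label{lem:prefix}
Every $L\subseteq\X$ with $|L|<\theta_k$ is covered by a finite sequence $\pi_L$
of pairs such that $\viol_h(\pi_L)\in B_k$ for all $h\subseteq\X$.
\end{lemma}

\begin{proof}
Pair the points of $L$ with each other, and give a leftover point any partner.
The length of this sequence is $\lceil|L|/2\rceil\in B_k$, and no violation
count exceeds the length.
\end{proof}

\section{The Characterization at Every Budget}
\label{sec:id}

\subsection{The theorem and its proof}

\begin{theorem}[\citealp{lhjg26}]
\label{thm:main}
Let $k\in\Nat\cup\{\Fin\}$. A countable class $\Hyp$ of proper nontrivial
hypotheses lies in $\kCtrId{k}$ exactly when it has the following two
properties.
\begin{enumerate}[label=\textnormal{(\Roman*)}]
\item If $f,g\in\Hyp$ are incomparable under inclusion, then $f\cup g=\X$ and
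$|f\cap g|\ge\theta_k$.
\item For each $g\in\Hyp$ there is a finite $T_g\subseteq g$ such that
$|T_g\setminus f|\ge\theta_k$ for all $f\in\Hyp$ with $f\subsetneq g$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are three parts. In the first two, $I$ is an identifier that witnesses
$\Hyp\in\kCtrId{k}$.

\medskip\noindent\emph{Necessity of (I).}
Let $f,g\in\Hyp$ be incomparable. Both accept every pair that joins
$f\setminus g$ to $g\setminus f$, and these two sets are nonempty. So an
enumeration $Q$ of all pairs that both accept covers $f\setminus g$ and
$g\setminus f$. If some point $d$ lies outside $f\cup g$, then $Q$ also contains
$\{x,d\}$ for each $x\in f\cap g$, and so $Q$ is a $k$-presentation of both $f$
and $g$. If $|f\cap g|<\theta_k$, then $\pi_{f\cap g}Q$ is a $k$-presentation of
both. Neither can happen, since the outputs of $I$ on one sequence cannot have
two limits.

\medskip\noindent\emph{Necessity of (II).}
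Fix $g\in\Hyp$ and $d\notin g$. For $A\subseteq g$ put
$\Star(A):=\{\{x,d\}:x\in A\}$. Consider any $L\subsetneq g$ with
$|L|<\theta_k$. There is a finite sequence $\sigma_L$ in $\Star(g\setminus L)$
that locks $I$, in the sense that
\begin{equation}
\label{eq:lock}
   I(\pi_L\sigma_L\tau)=g
   \quad\text{for every finite sequence $\tau$ in $\Star(g\setminus L)$.}
\end{equation}
Otherwise we could start from $\pi_L$ and alternate two moves forever: append a
finite sequence in $\Star(g\setminus L)$ after which $I$ does not output $g$;
append the next pair of a fixed enumeration of $\Star(g\setminus L)$. The result
would be a $k$-presentation of $g$ on which $I$ errs infinitely often.

Now let $f\in\Hyp$ satisfy $f\ne g$ and $f\subseteq g\setminus L$. Continue
$\pi_L\sigma_L$ by an enumeration of $\Star(f)$. By \eqref{eq:lock}, $I$
converges to $g$ on this sequence, so it is not a $k$-presentation of $f$. But
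the continuation covers $f$, and $f$ accepts all its pairs. Hence
\begin{equation}
\label{eq:over}
   \viol_f(\pi_L\sigma_L)\notin B_k .
\end{equation}
For $k=\Fin$ this is absurd, as $\pi_L\sigma_L$ is finite. Taking
$L=\varnothing$, we see that no member of $\Hyp$ lies strictly below $g$, and
$T_g:=\varnothing$ works.

Let $k\in\Nat$. Since $\viol_f(\pi_L)\in B_k$, \eqref{eq:over} says that $f$
rejects a pair of $\sigma_L$. That is, $f$ misses a point of the finite set
$S_L:=\V(\sigma_L)\setminus\{d\}\subseteq g\setminus L$, which does not depend
on $f$. Define finite subsets of $g$ by
\begin{equation}
\label{eq:rec}
   U_0:=\varnothing,\qquad
   U_{j+1}:=U_j\cup\bigcup\{S_L:\ L\subseteq U_j,\ L\ne g,\ |L|\le2k\}.
\end{equation}
Take any $f\in\Hyp$ with $f\subsetneq g$, and put $L:=U_j\setminus f$. Then
$\varnothing\ne f\subseteq g\setminus L$. So if $|L|\le 2k$, then $f$ misses a
point of $S_L\subseteq U_{j+1}\setminus L$. Thus $|U_j\setminus f|$ grows at
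every step until it exceeds $2k$, and $T_g:=U_{2k+1}$ works.

\medskip\noindent\emph{Sufficiency.}
Assume (I) and (II), and enumerate the \emph{candidates}
$(g,b)\in\Hyp\times B_k$. Call $(g,b)$ \emph{eligible} for a finite or infinite
sequence $P$ if
\[
   T_g\subseteq\V(P)\qquad\text{and}\qquad\viol_g(P)\le b .
\]
The identifier outputs the hypothesis of the first candidate that is eligible
for its input, or any member of $\Hyp$ if there is none.

Let $P$ be a $k$-presentation of $h\in\Hyp$. Then $(h,\viol_h(P))$ is eligible
for $P$; let $(g,b)$ be the first candidate that is. The tell-tale sets are
finite and violation counts never decrease, so each candidate has the same
status on all long prefixes of $P$ as on $P$ itself. Only finitely many
candidates precede $(g,b)$, so the identifier converges to $g$.

Suppose that $g\ne h$. Note that $\V(P)$ contains $T_g$ and $h\supseteq T_h$.
\begin{itemize}
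\item If $g$ and $h$ are nested, then by (II) for the larger one, $\V(P)$
contains at least $\theta_k$ points of their difference. Apply
Lemma~\ref{lem:nested} to these two sets.
\item If they are incomparable, then by (I) we have $\X\setminus h\subseteq g$,
and the difference $g\cap h\subseteq\V(P)$ has at least $\theta_k$ points. Apply
Lemma~\ref{lem:nested} to $\X\setminus h$ and $g$, noting that $\X\setminus h$
rejects the same pairs as $h$.
\end{itemize}
In both cases $\viol_g(P)+\viol_h(P)\ge\theta_k$. But both terms lie in $B_k$,
so their sum is less than $\theta_k$. Hence $g=h$.
\end{proof}

\subsection{Two consequences}

\begin{remark}[Countability is automatic]
The word ``countable'' can be deleted from Theorem~\ref{thm:main}. Necessity did
not use it. Conversely, assume (I) and (II), and choose $d_g\notin g$ for each
$g\in\Hyp$. If $f\ne g$ and $d_f=d_g$, then $f$ and $g$ are nested by (I), and
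so $T_f\ne T_g$ by (II). Hence $g\mapsto(T_g,d_g)$ maps $\Hyp$ injectively into
a countable set.
\end{remark}

\citet[Section~8]{lhjg26} ask when the tell-tale sets can be obtained
effectively. The recursion \eqref{eq:rec} gives an answer of the same kind as
that of \citet{angluin80} for positive data. Let $\X=\Nat$. An \emph{indexed
family} is a sequence $(h_i)_{i\in\Nat}$ of hypotheses for which $x\in h_i$ is
decidable given $(i,x)$. A \emph{computable identifier at budget $k$} is a total
computable map from finite sequences of pairs to $\Nat$ that converges, on each
$k$-presentation of each member, to an index of that member.

\begin{proposition}[Computable identification]
\label{prop:effective}
Let $k\in\Nat\cup\{\Fin\}$. An indexed family $(h_i)$ of proper nontrivial
hypotheses has a computable identifier at budget $k$ if and only if it
satisfies \textnormal{(I)} and some algorithm, given $i$, enumerates a finite
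set $T_i$ that satisfies \textnormal{(II)} for $g=h_i$. The algorithm need not
halt.
\end{proposition}

The proof is in Appendix~\ref{app:effective}.

\section{Conclusion}
\label{sec:conclusion}

The threshold $2k+1$ comes from two matching counts. A stream that is within
budget $k$ for two nested sets shows at most $2k$ points of their difference,
and a prefix of $k$ pairs can show any $2k$ points. With these counts, the
classical tools of enumeration and locking prove the characterization at every
budget.

One quantitative question remains. The recursion \eqref{eq:rec} ranges over all
small subsets of $U_j$, so it can produce a large set. If every $S_L$ has at
most $s$ points, how large must $T_g$ be in the worst case, as a function of $s$
and $k$?

\begin{thebibliography}{99}

\bibitem[Angluin(1980)]{angluin80}
D.~Angluin. Inductive inference of formal languages from positive data.
\emph{Information and Control}, 45(2):117--135, 1980.

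\bibitem[Blum and Blum(1975)]{bb75}
L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference.
\emph{Information and Control}, 28(2):125--155, 1975.

\bibitem[Case et~al.(2001)]{cjs01}
J.~Case, S.~Jain, and A.~Sharma. Synthesizing noise-tolerant language learners.
\emph{Theoretical Computer Science}, 261(1):31--56, 2001.

\bibitem[Charikar et~al.(2025)]{cpt25}
M.~Charikar, C.~Pabbaraju, and A.~Tewari. A characterization of list language
identification in the limit. arXiv:2511.04103, 2025.

\bibitem[Cipriani et~al.(2026)]{crs26}
V.~Cipriani, M.~Ritter, and L.~San~Mauro. The tolerant learning hierarchy for
c.e.\ sets. arXiv:2607.06694, 2026.

\bibitem[Downey and Fellows(1999)]{df99}
R.~G. Downey and M.~R. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem[Fulk and Jain(1989)]{fj89}
M.~A. Fulk and S.~Jain. Learning in the presence of inaccurate information. In
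\emph{Proceedings of COLT}, pages 175--188, 1989.

\bibitem[Gold(1967)]{gold67}
E.~M. Gold. Language identification in the limit.
\emph{Information and Control}, 10(5):447--474, 1967.

\bibitem[Li et~al.(2026)]{lhjg26}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. Contrastive identification and generation
in the limit. arXiv:2605.06211, extended version of November 2026. Preliminary
version in NeurIPS 2026.

\bibitem[Stephan(1997)]{stephan97}
F.~Stephan. Noisy inference and oracles.
\emph{Theoretical Computer Science}, 185(1):129--157, 1997.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:effective}}
\label{app:effective}

We make the proof of Theorem~\ref{thm:main} effective, using the approximation
and search steps that are standard in proofs of Angluin's theorem.

\begin{proof}
\emph{Sufficiency.}
List the candidates $(i,b)\in\Nat\times B_k$ computably. On an input of length
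$n$, test the first $n$ candidates for eligibility, using in place of $T_i$ the
part enumerated within $n$ steps. Output the index of the first candidate that
passes, or $0$ if none does. Each $T_i$ is finite, so along a $k$-presentation
$P$ each candidate is eventually tested, with the same result as on $P$ itself.
The output therefore converges to the index of the first candidate eligible for
$P$. As in the proof of Theorem~\ref{thm:main}, this is an index of the target.

\medskip\noindent\emph{Necessity.}
Let $I$ be a computable identifier. Theorem~\ref{thm:main} gives (I), and for
$k=\Fin$ it allows $T_i=\varnothing$. Let $k\in\Nat$. Given $i$, put $g:=h_i$
and find $d\notin g$ by search.

For $L\subseteq g$ with $|L|\le2k$, enumerate a set $S'_L$ as follows. First
search for a point of $g\setminus L$; if there is none, nothing is enumerated.
Then compute $\pi_L$, and list the finite sequences $\sigma^0,\sigma^1,\dots$ in
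the decidable set $\Star(g\setminus L)$. At stage $m$, add
$\V(\sigma^m)\setminus\{d\}$ to $S'_L$. Search for a finite sequence $\tau$ in
$\Star(g\setminus L)$ and a point on which $h_{I(\pi_L\sigma^m\tau)}$ and $g$
differ, and pass to stage $m+1$ only when they are found.

For $L\ne g$, some $\sigma^m$ locks $I$ as in \eqref{eq:lock}, with outputs read
as sets, and the procedure stays forever at the first such stage. So $S'_L$ is a
finite subset of $g\setminus L$, and it contains $S_L$ for the choice
$\sigma_L=\sigma^m$. In particular, every member $f\ne g$ with
$f\subseteq g\setminus L$ misses a point of $S'_L$. The argument after
\eqref{eq:rec} uses only these properties. So the recursion with $S'_L$ in place
of $S_L$ gives a set $T_i:=U_{2k+1}$ that satisfies (II).

Finally, $x\in U_{j+1}$ holds exactly when $x\in U_j$, or $x\in S'_L$ for some
$L\subseteq U_j$ with $|L|\le2k$. By induction on $j$, the sets $U_j$ are
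computably enumerable uniformly in $i$, and hence so is $T_i$.
\end{proof}

\end{document}
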